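\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{array}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\scl}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{When Does a Small Subsidy Suffice Online?\\ A Characterization for Additive Valuations\\ and Randomized Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
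\maketitle

\begin{abstract}
Indivisible items with values in $[0,1]$ arrive online and must be divided among $n$ agents so that, after every arrival, subsidies can remove all envy. Kulkarni, Mehta, Narayan and Ponitka showed that the total subsidy may have to grow linearly with the number $m$ of items. They asked for a characterization of the valuation classes on which it can be kept independent of $m$. We give one for additive valuations and randomized algorithms, when the input is fixed in advance. Envy-freeness holds with probability one, and the subsidy is measured in expectation.
\begin{itemize}[leftmargin=*]
\item \textbf{A Characterization:} We define the \emph{depth} of an instance, a weighted count of the binary scales at which two agents' values for an item differ. On every additive class closed under deleting and reordering items, and for every $m$, the optimal worst-case subsidy equals the largest depth up to factors polynomial in $n$. One algorithm attains this bound on all classes.
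\item \textbf{The Cost of Precision:} For arbitrary additive valuations written with $b$ bits per value, exact envy-freeness can be maintained with expected subsidy $O(n^6(b+\log n))$, however many items arrive, and $\Omega(nb)$ is necessary. For real values and residual envy $\epsilon$, the same bounds hold with $b=\log(1/\epsilon)$.
\end{itemize}
The main tool is an online balancing walk that never leaves the nonnegative orthant. The upper bounds for exact envy-freeness fail for deterministic algorithms, and they fail for SPLC valuations even at constant precision.
\end{abstract}

\section{Introduction}

Indivisible items cannot always be divided without envy, but a little money repairs this. The idea goes back to Maskin~\cite{Maskin}. The allocations that money can repair, called \emph{envy-freeable}, are those whose welfare cannot be raised by permuting the bundles~\cite{Aragones,HS}. For $n$ agents with additive valuations and item values in $[0,1]$, Brustle et al.~\cite{Brustle} proved that some allocation needs a total subsidy of at most $n-1$. This subsidy is \emph{small}, in the sense that it does not depend on the number $m$ of items.

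Kulkarni, Mehta, Narayan and Ponitka~\cite{KMNP} moved the problem online. Each item is assigned irrevocably when it arrives, and the sequence may stop at any time, so every prefix of the allocation has to be envy-freeable. They found an additive instance on which this requirement sends every item to the same agent, at a subsidy of almost $m(n-1)$. They also obtained small subsidies for several special classes, among them $k$-valued, rank-one and restricted additive valuations, with a different algorithm for each. Their paper closes by asking whether the classes with small subsidy can be characterized. We address this within additive valuations.

\begin{center}
\begin{tabular}{@{}l@{ }p{0.8\textwidth}@{}}
\textbf{Question 1.} & \textit{Which property of a class of additive valuations determines the subsidy needed to maintain envy-freeness online?}
\end{tabular}
\end{center}

We answer this question for randomized algorithms against an oblivious adversary, that is, on inputs fixed in advance. The outcome must be exactly envy-free at every step with probability one. Only the size of the subsidy is measured in expectation.

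The answer is an explicit parameter. For each power of two $d$, consider the occasions on which two agents' values for one item differ by an amount in $(d/2,d]$. Let $h(d)$ be the largest value that the lower of the two agents has on such an occasion, and define $h(0)$ in the same way for exact ties. The \emph{depth} of the instance is $\sum_d h(d)$. Now let $\cV$ be any class of additive instances that is closed under deleting and reordering items, and let $D_m(\cV)$ be the supremum of the depths of its instances with at most $m$ items. Our main result, Theorem~\ref{thm:main}, says that the optimal worst-case expected subsidy satisfies
\[
\frac{D_m(\cV)}{2n^3}\;\le\;\OPT_m(\cV)\;\le\; O(n^{13}\log n)\cdot D_m(\cV).
\]
Hence \emph{such a class admits a small subsidy if and only if its depth is bounded}. The upper bound comes from a single algorithm that knows neither $\cV$ nor $m$. The lower bound adapts the instance of \cite{KMNP}, in which the difference between two agents' values doubles with each arrival. The theorem shows that, up to factors polynomial in $n$, this doubling is the only obstruction.

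Repeated doubling requires values with many digits. Values that people report, or that a computer stores, have few. This leads to our second question.

\begin{center}
\begin{tabular}{@{}l@{ }p{0.8\textwidth}@{}}
\textbf{Question 2.} & \textit{For additive valuations with no further structure, how does the subsidy depend on the precision of the values?}
\end{tabular}
\end{center}

If all values are multiples of $2^{-b}$, the result of \cite{KMNP} on $k$-valued instances gives a subsidy of $n^2(2^b+1)^n$. We show that an expected subsidy of $O(n^6(b+\log n))$ suffices, and that the linear dependence on $b$ is optimal (Theorem~\ref{thm:bits}). For arbitrary real values, the envy that remains after payment can be kept at most $\epsilon$ forever with expected subsidy $O(n^6\log(n/\epsilon))$. The dependence on $\epsilon$ is again optimal.

Both randomization and additivity are needed. A deterministic algorithm must pay $2^{\Omega(b)}$ on $b$-bit values, as a consequence of a lower bound of Benad\`e et al.~\cite{Benade}. For separable piecewise-linear concave (SPLC) valuations, envy-freeability can still be maintained online~\cite{KMNP}, but we show that the subsidy is linear in $m$ even for two agents with marginal values in $\{0,\frac12,1\}$. Table~\ref{tab:results} collects the bounds.

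\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Valuations} & \textbf{From \cite{KMNP}} & \textbf{Upper bound} & \textbf{Lower bound} & \\
\hline\hline
Any additive class & $m(n-1)$ & $O(n^{13}\log n)\,D_m$ & $D_m/(2n^3)$ & Thm~\ref{thm:main}\\
\hline
Multiples of $2^{-b}$ & $n^2(2^b+1)^n$ & $O(n^6(b+\log n))$ & $\Omega(nb)$ & Thm~\ref{thm:bits}\\
\hline
Real, residual envy $\epsilon$ & $m(n-1)$ & $O(n^6\log(n/\epsilon))$ & $\Omega(n\log(1/\epsilon))$ & Thm~\ref{thm:bits}\\
\hline
$b$-bit significands & $m(n-1)$ & $n^{O(1)}\,b$ & $\Omega(nb)$ & Sec~\ref{sec:examples}\\
\hline
$k$-valued & $n^2k^n$ & $n^{O(1)}\,k$ & $\Omega(nk)$ & Sec~\ref{sec:examples}\\
\hline\hline
SPLC in $\{0,\frac12,1\}$, $n=2$ & $m$ & & $m/2$ & Thm~\ref{thm:splc}\\
\hline
\end{tabular}
\caption{Total subsidy. The bounds from \cite{KMNP} are deterministic upper bounds. Our upper bounds hold in expectation against an oblivious adversary. The lower bounds apply to randomized algorithms, and those that do not mention $m$ assume that enough items may arrive.}
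\label{tab:results}
\end{table}

The main difficulty is that envy-freeability is an exact, one-sided constraint. Online vector balancing keeps an allocation close to an equal split, but an arbitrarily small error in the wrong direction cannot be repaired by any subsidy. We record the subsidies and the slacks of all envy constraints in one vector, whose nonnegativity certifies envy-freeness. Assigning an item changes this vector in the way that a service changes a line of queues. We then construct a random walk with such steps that stays in the nonnegative orthant and preserves an exponential distribution on it (Theorem~\ref{thm:walk}). For values on a grid, the walk can start at the origin. For general values it starts at a random point, and we cover the resulting debt one scale at a time. The total cost of doing so is controlled by the depth.

\subsection{Additional Related Work}

\paragraph{Fair Division With Subsidy.} Halpern and Shah~\cite{HS} studied worst-case subsidies for additive goods offline. The optimal bound of \cite{Brustle} was extended to mixtures of goods and chores by Lu, Mackenzie and Suzuki~\cite{LMS}. Online, the work closest to ours is \cite{KMNP}. Teh et al.~\cite{Teh} study online house allocation with subsidies, where each agent holds one item and items may be reassigned or discarded.

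\paragraph{Online Fair Division.} Without money, the optimal envy against an adaptive adversary grows roughly as $\sqrt m$ for fixed $n$~\cite{Benade}. Against an oblivious adversary, Halpern et al.~\cite{HPVX} relate envy minimization to multicolor discrepancy, and Cohen, Teh and Wooldridge~\cite{CTW} study multiplicative relaxations of envy-freeness. These works do not require envy-freeability.

\paragraph{Online Discrepancy.} Alweiss, Liu and Sawhney~\cite{ALS} obtained logarithmic discrepancy against an oblivious adversary, and Kulkarni, Reis and Rothvoss~\cite{KRR} found the optimal bound. We borrow two ideas from this area. Liu, Sah and Sawhney~\cite{LSS} designed walks that preserve one distribution whatever vector arrives. Aden-Ali~\cite{AdenAli} coupled three such walks so that their sum always takes a legal step. Altschuler and Tikhomirov~\cite{AT} apply that coupling to a compactly supported distribution, with a failure bound that grows with the number of steps. The walks in \cite{AdenAli,AT} are reversible and choose between two opposite steps. Ours chooses among up to $n$ steps and must respect a boundary forever, so it needs a different transition rule and a different coupling. Our choice of distribution is suggested by the product form of queueing networks~\cite{Jackson}.

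\section{Preliminaries}

There are $n\ge2$ agents, and we write $[n]=\{1,\dots,n\}$. An \emph{item} is a vector $v\in[0,1]^n$, where $v_i$ is its value to agent $i$. An \emph{instance} is a finite sequence $I=(v^1,\dots,v^m)$ of items. Except in Section~\ref{sec:splc}, valuations are additive, so $v_i(S)=\sum_{t\in S}v_i^t$ for $S\subseteq[m]$. Inequalities between vectors are coordinatewise, and $|a|$ is the $\ell_1$ norm of a vector $a$.

\subsection{Fairness Notions and the Online Setting}

\begin{definition}[Envy-Freeness With Subsidy]
Let $\epsilon\ge0$. A partition $X=(X_1,\dots,X_n)$ of the items and a subsidy vector $p\in\mathbb R^n_{\ge0}$ are \emph{$\epsilon$-envy-free} if $v_i(X_i)+p_i\ge v_i(X_j)+p_j-\epsilon$ for all $i,j$. For $\epsilon=0$ they are \emph{envy-free}. The \emph{total subsidy} is $\sum_ip_i$.
\end{definition}

We use the model of \cite{KMNP}. An online algorithm sees the items one at a time, does not know how many will come, and assigns each one irrevocably to an agent. After each arrival it holds a subsidy vector, which is paid only if the sequence stops there. The algorithm may be randomized, and the instance does not depend on its random choices. We call it \emph{valid} if, with probability one, its allocation and subsidy vector are envy-free after every arrival.

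\begin{definition}[Classes and Small Subsidy]
A \emph{class} $\cV$ is a nonempty family of instances on $n$ agents that is closed under deleting and reordering items. Let $\OPT_m(\cV)$ be the infimum, over algorithms valid on $\cV$, of the worst-case expected total subsidy on instances of $\cV$ with at most $m$ items. The class \emph{admits a small subsidy} if some algorithm valid on $\cV$ has expected total subsidy bounded over all of $\cV$.
\end{definition}

All the additive families studied in \cite{KMNP} are classes in this sense.

\subsection{Depth}

For $x\in(0,1]$, the \emph{scale} $\scl{x}$ is the power of two with $\scl{x}/2<x\le\scl{x}$. We set $\scl0=0$. We will often use that $\scl x\le 2x$, and that the powers of two not exceeding $x$ sum to at most $2x$.

\begin{definition}[Depth]
For an instance $I$ and $d\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$, let
\[
h_I(d)=\max\bigl\{\min(v_i,v_j)\;:\;v\in I,\ i\ne j,\ \scl{|v_i-v_j|}=d\bigr\},
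\]
where an empty maximum is $0$. The \emph{depth} of $I$ is $D(I)=\sum_dh_I(d)$. For a class $\cV$, let $D_m(\cV)$ be the supremum of $D(I)$ over the instances $I\in\cV$ with at most $m$ items.
\end{definition}

Our lower bounds for randomized algorithms on additive instances rest on the next lemma, which isolates the argument behind the linear lower bound of \cite{KMNP}.

\begin{lemma}\label{lem:forced}
Let $i\ne j$ and $\epsilon\ge0$, and suppose that the differences $\Delta_t=v_i^t-v_j^t$ satisfy $\Delta_t>2\epsilon+\sum_{s<t}\Delta_s$ for all $t$. If every prefix of an allocation is $\epsilon$-envy-free with some subsidy vector, then agent $j$ receives no item.
\end{lemma}
\begin{proof}
All $\Delta_t$ are positive. Adding the two envy constraints between $i$ and $j$ shows that every prefix satisfies $\sum_{s\in X_i}\Delta_s-\sum_{s\in X_j}\Delta_s\ge-2\epsilon$. If $t$ were the first item given to $j$, then at time $t$ the left side would be at most $\sum_{s<t}\Delta_s-\Delta_t<-2\epsilon$.
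\end{proof}

\subsection{Subsidies and the Ledger}

Given an item $v$, rank the agents from $1$ to $n$ by nonincreasing value, breaking ties by index. Let $T_k$ be the set of agents of rank at most $k$. For a \emph{cut} $k\in[n-1]$, let $\theta_k$ be the value of the agent of rank $k+1$, and set $\theta_n=0$. Then $\theta_1\ge\dots\ge\theta_n$.

Imagine giving a copy of the item to each agent in $T_k$ and paying $\theta_k$ to everyone else. As in a uniform-price auction~\cite{Vickrey}, nobody is envious. We record the payments and the slacks of this outcome in a vector $\ell^k(v)$. It is indexed by the set $\cE=[n]\cup\{(i,j):i\ne j\}$, which has $n^2$ elements:
\[
\ell^k_i=\theta_k\,\ind[i\notin T_k],\qquad
\ell^k_{ij}=|v_i-\theta_k|\cdot\ind[\text{exactly one of $i,j$ is in }T_k].
\]
Set $\ell^0=\ell^n=0$. All entries lie in $[0,1]$. Giving the single real item to the agent of rank $J$ is the difference between the imaginary allocations for $T_J$ and $T_{J-1}$.

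\begin{lemma}\label{lem:ledger}
Suppose that each item $v^t$ goes to the agent of rank $J_t$ for that item, and define the \emph{ledger} $L=\sum_t\bigl(\ell^{J_t}(v^t)-\ell^{J_t-1}(v^t)\bigr)$. Then for all $i\ne j$,
\[
L_{ij}=\bigl(v_i(X_i)+L_i\bigr)-\bigl(v_i(X_j)+L_j\bigr).
\]
In particular, if $L\ge0$, then $X$ is envy-free with the subsidies $p_i=L_i$.
\end{lemma}
\begin{proof}
For a cut $k$, we have $v_i\ge\theta_k$ when $i\in T_k$ and $v_i\le\theta_k$ otherwise. Hence
\begin{equation}\label{eq:ledger}
\ell^k_{ij}=v_i\bigl(\ind[i\in T_k]-\ind[j\in T_k]\bigr)+\ell^k_i-\ell^k_j .
\end{equation}
This also holds for $k=0$ and $k=n$, where both sides vanish. Subtract the identity for $k=J_t-1$ from the one for $k=J_t$, and sum over $t$.
\end{proof}

\section{One-Sided Online Balancing}\label{sec:walk}

By Lemma~\ref{lem:ledger}, it is enough to choose the ranks $J_t$ so that the ledger stays nonnegative and small. This section develops the tool for doing so.

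Let $\cC$ be a countable set of coordinates. We work in one of two probability spaces $(\Omega,\mu)$, each with independent coordinates. In the \emph{continuous} space, $\Omega=[0,\infty)^{\cC}$ and each coordinate is exponential with mean $1$. In the \emph{discrete} space, $\Omega=\{0,\delta,2\delta,\dots\}^{\cC}$ for some $\delta>0$, and each coordinate equals $x$ with probability $(1-e^{-\delta})e^{-x}$. Both spaces are memoryless: if $y\sim\mu$ and $b\in\Omega$ has finite support, then
\begin{equation}\label{eq:shift}
\text{the law of $y+b$ has density } z\mapsto e^{|b|}\,\ind[z\ge b]\text{ with respect to }\mu .
\end{equation}

Let $\eta=1/(8n^3)$. A \emph{request} consists of an integer $r\in[n]$ and finitely supported vectors $a_1,\dots,a_{r-1}\in\Omega$ with $|a_k|\le\eta$. When $r\ge2$, we require that $a_1\ne0$ and that its support is disjoint from the supports of $a_2,\dots,a_{r-1}$. We set $a_0=a_r=0$.

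\begin{theorem}\label{thm:walk}
For every request there are a Markov kernel $K$ on $\Omega$ with $\mu K=\mu$ and a randomized rule with the following properties. Given any $y^1,y^2,y^3\in\Omega$, the rule outputs $J\in[r]$ and $\hat y^1,\hat y^2,\hat y^3\in\Omega$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\hat y^1+\hat y^2+\hat y^3=y^1+y^2+y^3+a_J-a_{J-1}$ always, and
\item $\hat y^\rho$ has law $K(y^\rho,\cdot)$ for each $\rho\in\{1,2,3\}$.
\end{enumerate}
\end{theorem}

Applying the rule to a sequence of requests produces three dependent processes $y^1(t),y^2(t),y^3(t)$, which together we call \emph{the walk}. By (ii), the law of each process evolves under kernels that preserve $\mu$. We therefore have the following consequence, for any constant $A\ge1$ and any sequence of requests that does not depend on the randomness of the walk:
\begin{equation}\label{eq:dominate}
\text{if the law of $y^\rho(0)$ is at most $A\mu$, then so is the law of $y^\rho(t)$ for every $t$.}
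\end{equation}
In particular, a process that starts with law $\mu$ keeps that law.

The answer $J=1$ adds $a_1$ and is always possible, but it pushes the state away from the origin. The other answers must push back by exactly the right amount, although near the boundary they may be unavailable. The next lemma provides the probabilities that achieve this. In it, all functions vanish on the negative integers.

\begin{lemma}\label{lem:flow}
Let $2\le r\le n$ and $e^{-\eta}\le q<1$, and let $\pi(g)=(1-q)q^g$ for integers $g\ge0$. Put $o_1=r$ and $o_j=r-j$ for $2\le j\le r$. There are nonnegative functions $F$ and $H$ such that, with $\nu(g)=\pi(g)+F(g)-F(g-r)$, the following hold for all $g\ge0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $e^{\eta}\sum_{j=1}^{r-1}F(g-o_j)\le\pi(g)$;
\item $2H(g-1)<\nu(g)$;
\item $\nu(g)+H(g)-2H(g-1)+H(g-2)=2\pi(g)-\pi(g-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
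Split the nonnegative integers into consecutive blocks of length $r$. If $g$ is the first element of its block, let $F_0(g)$ be the average of $\pi$ over that block, and otherwise let $F_0(g)=0$. Let $F_1=\pi/r$ and $\lambda=1/(2r)$, and define
\[
F=(1-\lambda)F_0+\lambda F_1,\qquad H(g)=\sum_{x=0}^{g}\Bigl(\pi(x)-\sum_{i=0}^{r-1}F(x-i)\Bigr).
\]
Both $F_0$ and $F$ are at most $\pi$. Also, $q^{-r}\le e^{r\eta}\le e^{1/32}<1.04$.

For (a), the offsets $o_1,\dots,o_{r-1}$ are at most $r$ and are distinct modulo $r$. So at most one of the terms $F_0(g-o_j)$ is nonzero, and
\[
e^\eta\sum_{j=1}^{r-1}F(g-o_j)\le e^\eta q^{-r}\Bigl(1-\lambda+\lambda\frac{r-1}{r}\Bigr)\pi(g)\le\exp\Bigl((r+1)\eta-\frac1{2r^2}\Bigr)\pi(g)\le\pi(g).
\]

For (b), write $H=(1-\lambda)H_0+\lambda H_1$, where $H_0$ and $H_1$ are defined like $H$ with $F_0$ and $F_1$ in place of $F$. The sum $\sum_{i=0}^{r-1}F_0(x-i)$ is the average of $\pi$ over the block containing $x$, so complete blocks contribute nothing to $H_0$. Let $g_0$ be the first element of the block containing $g$. Since $\pi$ is decreasing,
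\[
0\le H_0(g)\le r\bigl(\pi(g_0)-\pi(g_0+r)\bigr)\le r^2\eta\,q^{-r}\pi(g+1).
\]
For $H_1$, telescoping gives
\[
0\le H_1(g)=\frac1r\sum_{i=0}^{r-1}\ \sum_{x=g-i+1}^{g}\pi(x)\le\frac r2\,q^{-r}\pi(g+1).
\]
As $r^2\eta\le1/16$, we obtain $0\le H(g-1)\le1.04\,(\frac1{16}+\frac14)\pi(g)<\pi(g)/3$. On the other hand, $F(g-r)$ equals $q^{-r}F(g)$ if $g\ge r$ and vanishes otherwise. Hence $\nu(g)\ge(2-q^{-r})\pi(g)>0.96\,\pi(g)$, which proves (b).

For (c), the definition of $H$ gives $H(g)-2H(g-1)+H(g-2)=\pi(g)-\pi(g-1)-F(g)+F(g-r)$. Adding $\nu(g)$ yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
If $r=1$, output $J=1$ and change nothing. Suppose that $r\ge2$, and apply Lemma~\ref{lem:flow} with $q=e^{-|a_1|}$.

Every $y\in\Omega$ can be written uniquely as $y=ga_1+s$, where $g\ge0$ is an integer and $s$ belongs to $\Omega_0=\{s\in\Omega:s\not\ge a_1\}$. We identify $y$ with $(g,s)$. By \eqref{eq:shift}, $\mu(S+ga_1)=q^g\mu(S)$ for measurable $S\subseteq\Omega_0$. Thus $\mu=\pi\otimes\sigma$, where $\sigma$ is $\mu$ conditioned on $\Omega_0$.

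Put $b_1=0$ and $b_j=a_j$ for $2\le j\le r$, so that $b_r=0$. Membership in $\Omega_0$ depends only on the support of $a_1$, where every $b_j$ vanishes. Therefore adding $b_j$ maps $\Omega_0$ into itself, and \eqref{eq:shift} holds for $b_j$ with $\sigma$ in place of $\mu$. Let $M_j$ be the image of the measure $F\otimes\sigma$ under $(g,s)\mapsto(g+o_j,s+b_j)$. Its density with respect to $\mu$ is
\[
f_j(g,s)=\frac{F(g-o_j)}{\pi(g)}\;e^{|b_j|}\,\ind[s\ge b_j].
\]
The offsets were chosen so that, for $2\le j\le r$,
\begin{equation}\label{eq:move}
a_j-a_{j-1}-a_1=(o_j-o_{j-1})\,a_1+b_j-b_{j-1}.
\end{equation}
Hence adding $a_j-a_{j-1}-a_1$ transports $M_{j-1}$ to $M_j$.

\emph{The rule.} Choose one of the three points uniformly at random and call it \emph{active}.
\begin{enumerate}
\item Let the active point be $(g,s)$. Choose $J=j$ with probability $f_{j-1}(g,s)$ for $2\le j\le r$, and $J=1$ with the remaining probability. Add $a_J-a_{J-1}-a_1$ to the active point. This vector is zero when $J=1$.
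\item Let the active point now be $(g',s')$. Choose $\xi=1$ and $\xi=-1$ with probability $H(g'-1)/\nu(g')$ each, and $\xi=0$ otherwise. Add $\xi a_1$ to the active point.
\item Choose a uniformly random set of $1-\xi$ of the other two points, and add $a_1$ to each point in this set.
\end{enumerate}
The probabilities are well defined by Lemma~\ref{lem:flow}(a) and (b). Step~1 stays in $\Omega$ by \eqref{eq:move}, because $f_{j-1}(g,s)>0$ implies $g\ge o_{j-1}$ and $s\ge b_{j-1}$. Step~2 stays in $\Omega$ because $H(-1)=0$. The three steps add $a_J-a_{J-1}$ in total, which proves (i).

\emph{The marginals.} Let $P$ be the kernel that Steps~1 and~2 apply to the active point, and let $P_+$ be the kernel that adds $a_1$. Whatever the active point is, $\E[\xi]=0$. So each inactive point receives $a_1$ with probability exactly $1/2$. This proves (ii) with
\[
K=\tfrac13\,(P+P_++\mathrm{Id}).
\]

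\emph{Invariance.} Let the active point have law $\mu$. For each $j\ge2$, Step~1 removes the mass $M_{j-1}$ and adds the mass $M_j$. The sum telescopes, and the new law is $\mu-M_1+M_r=\nu\otimes\sigma$. Step~2 leaves $s$ unchanged and moves mass $H(g-1)$ from $g$ to each of $g-1$ and $g+1$. By Lemma~\ref{lem:flow}(c), the resulting law is $\mu P=2\mu-\mu P_+$. Therefore $\mu K=\mu$.
\end{proof}

The rule reads only the coordinates in the supports of the request, and the values of $F$ and $H$ are given by explicit sums with $O(n^2)$ terms. When $\cC$ is infinite, a starting point with law $\mu$ can be sampled one coordinate at a time, as the coordinates are first read.

\section{The Boundary of Small Subsidy}

We first treat values of bounded precision, where Theorem~\ref{thm:walk} applies directly. We then prove the characterization and evaluate it on specific classes.

\subsection{Values of Bounded Precision}

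\begin{theorem}\label{thm:bits}
Consider additive valuations in either of the following settings.
\begin{enumerate}[label=(\alph*),nosep]
\item All values are multiples of $1/U$ for a known integer $U\ge2$, and envy-freeness is required.
\item The values are arbitrary, and $\epsilon$-envy-freeness is required for a given $\epsilon\in(0,\frac16]$. Put $U=1/(3\epsilon)$.
\end{enumerate}
There is a randomized online algorithm that meets the requirement after every arrival with probability one, and whose expected total subsidy on every instance is $O(n^6\log(nU))$. For every instance and every $\beta\in(0,1)$, its total subsidy is $O(n^6\log(nU)+n^4\log(1/\beta))$ with probability at least $1-\beta$. Moreover, there is an instance with $\lfloor\log_2U\rfloor$ items on which meeting the requirement after every arrival costs at least $\frac{n-1}2\lfloor\log_2U\rfloor$.
\end{theorem}

\begin{proof}
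\emph{Upper bound.} Let $\cC$ consist of two copies of $\cE$ and one extra coordinate, so $|\cC|=2n^2+1$. Let $\gamma_e=\eta/(3n)$ if $e\in\cE$ is an agent and $\gamma_e=\eta/(3n^2)$ if $e$ is a pair. When an item $v$ arrives, issue the following request with $r=n$. The vector $a_1$ has entries $\gamma_e\ell^1_e(v)$ on the first copy of $\cE$ and entry $\eta/3$ on the extra coordinate. For $2\le k<n$, the vector $a_k$ has entries $\gamma_e\ell^k_e(v)$ on the second copy. All other entries are zero. These vectors satisfy the conditions on a request. Give the item to the agent whose rank is the answer $J$.

Let $z_e(t)$ be the sum of the six entries of $y^1(t),y^2(t),y^3(t)$ at the two copies of $e$. By Theorem~\ref{thm:walk}(i), the ledger at time $t$ satisfies
\begin{equation}\label{eq:track}
\gamma_eL_e(t)=z_e(t)-z_e(0).
\end{equation}

In setting (a), use the discrete space with $\delta=\eta/(3n^2U)$, which contains all the request vectors. Start the three processes at $0$. Then $L(t)\ge0$ at all times, and by Lemma~\ref{lem:ledger} the subsidies $p_i=L_i(t)$ make the allocation envy-free.

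In setting (b), use the continuous space, and put $\delta=\epsilon\eta/(18n^2)$. Start each process from $\mu$ conditioned on $[0,\delta]^{\cC}$. Then $z_e(0)\le6\delta$, so $L_{ij}(t)\ge-\epsilon$ and $L_i(t)\ge-\epsilon/n$ at all times. By Lemma~\ref{lem:ledger}, the subsidies $p_i=L_i(t)+\epsilon/n\ge0$ make the allocation $\epsilon$-envy-free.

In both settings, the starting law is at most $A\mu$ with $A=(1-e^{-\delta})^{-|\cC|}\le(2/\delta)^{|\cC|}$. Under $\mu$, each coordinate $y_c$ satisfies $\E[e^{y_c/2}]\le2$. By \eqref{eq:dominate}, it follows that $\E[e^{|y^\rho(t)|/2}]\le(4/\delta)^{|\cC|}$ for all $\rho$ and $t$. Equation \eqref{eq:track} gives $\sum_iL_i(t)\le24n^4\sum_\rho|y^\rho(t)|$. So, by convexity,
\[
\E\exp\Bigl(\frac{\sum_iL_i(t)}{144\,n^4}\Bigr)\le\frac13\sum_{\rho=1}^3\E\bigl[e^{|y^\rho(t)|/2}\bigr]\le(4/\delta)^{2n^2+1}.
\]
Since $\ln(4/\delta)=O(\log(nU))$, Jensen's inequality gives the bound in expectation and Markov's inequality gives the tail bound.

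\emph{Lower bound.} For $1\le t\le\lfloor\log_2U\rfloor$, let item $t$ have value $1$ for agent $1$ and value $1-2^{t-1}/U\ge\frac12$ for every other agent. Each difference exceeds the sum of the earlier ones by $1/U$, which equals $3\epsilon$ in setting (b). By Lemma~\ref{lem:forced}, agent $1$ receives all $T=\lfloor\log_2U\rfloor$ items. Every other agent values this bundle at $T-(2^T-1)/U$. This is at least $T/2$, which proves the claim in setting (a). In setting (b) with $T\ge2$, it is at least $T-1+1/U\ge T/2+\epsilon$, which again forces a subsidy of $T/2$ for each of these agents. In setting (b) with $T=1$, use instead one item of value $1$ to everyone, which costs at least $(n-1)(1-\epsilon)$.
\end{proof}

\subsection{Arbitrary Additive Valuations}

\begin{theorem}\label{thm:main}
There is a randomized online algorithm that is valid on all additive instances and whose expected total subsidy on every instance $I$ is $O(n^{13}\log n)\cdot D(I)$. Moreover, for every class $\cV$ and every $m$,
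\[
\frac{D_m(\cV)}{2n^3}\le\OPT_m(\cV)\le O(n^{13}\log n)\cdot D_m(\cV).
\]
In particular, $\cV$ admits a small subsidy if and only if $\sup_{I\in\cV}D(I)<\infty$.
\end{theorem}

It suffices to prove the first sentence and the left inequality. We begin with the latter.

\subsubsection{The Lower Bound}

Fix $I\in\cV$ with at most $m$ items. If $h_I(0)>0$, some item has value $h_I(0)$ for two agents. When this item is presented alone, one of the two does not receive it. Hence $\OPT_m(\cV)\ge h_I(0)$.

For each $d>0$ with $h_I(d)>0$, choose an item $v\in I$ and agents $i,j$ with $v_i>v_j=h_I(d)$ and $\scl{v_i-v_j}=d$. Group these scales by the ordered pair $(i,j)$ and the parity of $\log_2d$. There are at most $2n(n-1)$ groups, and the items chosen within a group are distinct. Present the items of one group $G$ in increasing order of $d$. This is an instance of $\cV$ with at most $m$ items.

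The difference $v_i-v_j$ at scale $d$ exceeds $d/2$, while the earlier differences sum to at most $d/4+d/16+\dots=d/3$. By Lemma~\ref{lem:forced}, a valid algorithm gives nothing to agent $j$. She values one of the other $n-1$ bundles at $\frac1{n-1}\sum_{d\in G}h_I(d)$ or more, and her subsidy must be at least this large. Summing over the groups and the scale $0$,
\[
D(I)\le\bigl(1+2n(n-1)^2\bigr)\OPT_m(\cV)\le2n^3\,\OPT_m(\cV).
\]
This argument also applies to algorithms that see the whole instance in advance, provided that they keep every prefix envy-freeable.

\subsubsection{Accounts}

Without a grid, the origin has probability zero, so \eqref{eq:dominate} says nothing about a walk that starts there. We start from $\mu$ instead. The ledger can then become negative by as much as the starting point. To cover this debt at the right price, we split the ledger according to the scales of its increments.

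An \emph{account} is a tuple $c=(k,e,d,w)$, where $k\in[n-1]$ is its cut, $e\in\cE$, and $d>0$ and $w\ge0$ are scales. Its \emph{weight} is $w_c=w$. An item \emph{uses} this account if
\[
\scl{\ell^k_e}=d\qquad\text{and}\qquad\scl{\theta_k}=w .
\]
An item uses at most $n^2$ accounts at each cut. For an item $v$ and a cut $k$, let $\alpha_k(v)$ be the vector indexed by accounts that has entry $\ell^k_e/d\in(\frac12,1]$ at each account $(k,e,d,w)$ used by $v$, and is zero elsewhere. Set $\alpha_0=\alpha_n=0$.

For a finitely supported vector $Q$ indexed by accounts, define
\[
\Phi(Q)_e=\sum_{k,d,w}d\cdot Q_{(k,e,d,w)},\qquad\cost(Q)=\sum_{i\in[n]}\Phi(Q)_i .
\]
Both maps are linear and monotone. We have $\Phi(\alpha_k)=\ell^k$, and so $\cost(\alpha_k)\le n\theta_k$ for $k\in[n]$. A used account whose index $e$ is an agent has $d=w$. Hence $\cost(Q)\le\sum_cw_cQ_c$ whenever $Q\ge0$ is supported on used accounts.

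\begin{lemma}\label{lem:weight}
The total weight $W$ of the accounts used by the items of an instance $I$ is at most $20n^3D(I)$.
\end{lemma}
\begin{proof}
Write $D=D(I)$. For every item, $\theta_1$ is the smaller of two agents' values, so $\theta_k\le\theta_1\le D$. Fix $k$ and $e$, for which there are fewer than $n^3$ choices.

If $e$ is an agent, the used accounts have $d=w\le2D$, so their weights sum to at most $4D$.

Suppose that $e=(i,j)$ and that an item $v$ uses $(k,e,d,w)$. Then $\scl{|v_i-\theta_k|}=d>0$, so $\theta_k$ is the value of an agent other than $i$, and $\min(v_i,\theta_k)\le h_I(d)$. If $v_i>\theta_k$, this gives $\theta_k\le h_I(d)$. Otherwise $\theta_k\le h_I(d)+d$ and $d\le2\theta_k\le2D$. In both cases,
\[
w\le2\bigl(h_I(d)+d\cdot\ind[d\le2D]\bigr).
\]
Summing over the possible scales $w$ at most doubles this bound. Summing next over $d$ gives at most $4(D+4D)=20D$.
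\end{proof}

\subsubsection{The Algorithm}

Giving an item to the agent of rank $J$ deposits $\alpha_J$ in accounts at cut $J$ and withdraws $\alpha_{J-1}$ from accounts at cut $J-1$. Before allowing withdrawals from an account, the algorithm builds a reserve in it by temporarily excluding the agents below its cut. If a reserve later proves too small, the item is passed to an independent copy of the procedure. Set
\[
\gamma=\frac{\eta}{2n^2}=\frac1{16n^5},\qquad\Lambda=\frac{6n}\gamma=96n^6,\qquad N=\Bigl\lceil n\Lambda\ln\bigl(4\Lambda(2n^2)^n\bigr)\Bigr\rceil=O(n^8\log n).
\]

The algorithm has $n$ \emph{stages}, which use independent randomness. Each stage keeps its own copy of the following data.
\begin{itemize}[nosep]
\item A \emph{balance} $Q$, indexed by accounts and initially zero.
\item The number of items \emph{charged} to each account. An account is \emph{mature} once this number is $N$.
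\item A walk in the continuous space, whose three processes start with law $\mu$. Its coordinates are the accounts, together with \emph{counters} $(c,k)$, where $c$ is an account or a special symbol $\ast$, and $k\in[n-1]$.
\end{itemize}
An item enters a stage with a \emph{cap} $\kappa\in[n]$. A new item enters the first stage with cap $n$. A stage handles an item as follows.
\begin{enumerate}
\item If the item uses an immature account at a cut smaller than $\kappa$, let $r$ be the smallest such cut. Let $c$ be the first immature account, in a fixed order, that the item uses at cut $r$, and charge the item to $c$. If there is no such cut, let $r=\kappa$ and $c=\ast$.
\item Give the walk the request $a_k=\gamma\,(\alpha_k+\ind_{(c,k)})$ for $1\le k<r$, where $\ind_{(c,k)}$ is the unit vector of the counter $(c,k)$. Let $J\in[r]$ be the answer.
\item If $Q\ge\alpha_{J-1}$, give the item to the agent of rank $J$ and add $\alpha_J-\alpha_{J-1}$ to $Q$. Otherwise leave $Q$ unchanged and send the item to the next stage with cap $J-1$. In this case we say that the item is \emph{passed at cut $J-1$}. The step of the walk is not undone.
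\end{enumerate}
The requests are legal, because the vectors $a_1,\dots,a_{r-1}$ are nonzero, have disjoint supports, and satisfy $|a_k|\le\gamma(n^2+1)\le\eta$.

An item is never passed when $J=1$, and each pass lowers its cap. So every item is allocated within the $n$ stages. Every balance stays nonnegative, and the ledger of the whole allocation is the sum of $\Phi(Q)$ over the stages. By Lemma~\ref{lem:ledger}, the algorithm is valid with the subsidies $p_i=L_i$. Its total subsidy is the sum of $\cost(Q)$ over the stages.

\subsubsection{The Upper Bound}

Fix an instance $I$ and a stage, and condition on the randomness of the earlier stages. This fixes the sequence of items and caps that enter the stage. Number these items $1,\dots,T$, and write $r_t,J_t,\alpha^t_k,\theta^t_k$ for the quantities belonging to item $t$. Step~1 does not look at the walk or at $Q$, so the charges and the requests are fixed as well. By \eqref{eq:dominate}, each $y^\rho(t)$ has law $\mu$.

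Let $Y(t)=\gamma^{-1}\sum_\rho y^\rho(t)$. Let $\widetilde Q(t)=\sum_{s\le t}(\alpha^s_{J_s}-\alpha^s_{J_s-1})$ be the balance that would result if no item were passed. The walk omits the deposit of item $s$ when $J_s=r_s$, since a request has $a_r=0$. Thus, on the account coordinates,
\begin{align}
\widetilde Q(t)&=Y(t)-Y(0)+B(t),\qquad\text{where }B(t)=\sum_{s\le t:\;J_s=r_s}\alpha^s_{r_s},\label{eq:virtual}\\
Q(t)&=\widetilde Q(t)+\sum_{s\le t:\;s\text{ passed}}\bigl(\alpha^s_{J_s-1}-\alpha^s_{J_s}\bigr).\label{eq:real}
\end{align}
The vector $B(t)$ is the reserve. Let $R_k$ be the sum of $\scl{\theta^t_k}$ over the items $t$ passed at cut $k$, and let $R=\sum_{k=1}^{n-1}R_k$.

A pass at one cut withholds a deposit at the next cut, which may cause further passes there. The next lemma shows that the reserves are large enough to make this cascade cheap.

\begin{lemma}\label{lem:passes}
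$\E[R]\le W$.
\end{lemma}
\begin{proof}
\emph{The reserve is rarely too small.} Let $c$ be an account at cut $k$ that becomes mature, and let $t_c$ be the time at which it does. This time is not random. The $N$ items charged to $c$ all have $r=k$. Let $N_j$ be the number of them with answer $J=j$. Only these items affect the counters $(c,j)$. So for $j<k$,
\[
N_j-N_{j+1}=Y_{(c,j)}(t_c)-Y_{(c,j)}(0)\le Y_{(c,j)}(t_c).
\]
Some $N_j$ is at least $N/n$, and hence $N_k\ge N/n-\sum_{j<k}Y_{(c,j)}(t_c)$. Each of these $N_k$ items adds more than $1/2$ to $B_c$. Define
\[
Z_c=2Y_c(0)+\sum_{j<k}Y_{(c,j)}(t_c),\qquad S_c=\max\{0,\;1+Z_c-N/n\}.
\]
By \eqref{eq:virtual} and $Y_c(t)\ge0$, every $t\ge t_c$ satisfies
\begin{equation}\label{eq:short}
2\widetilde Q_c(t)\ge N_k-2Y_c(0)\ge1-S_c .
\end{equation}
The variable $\gamma Z_c$ is a sum of $3(k+1)\le3n$ exponential variables of mean $1$, which need not be independent. Convexity gives $\E[e^{Z_c/\Lambda}]\le2$. Since $\max\{0,x\}\le\Lambda e^{x/\Lambda}$, the choice of $N$ yields
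\begin{equation}\label{eq:rare}
\E[S_c]\le4\Lambda e^{-N/(n\Lambda)}\le(2n^2)^{-n}.
\end{equation}
For an account that never becomes mature, set $S_c=0$.

\emph{Counting passes.} If item $t$ is passed at cut $k$, then some account $c$ at that cut has $Q_c(t-1)<(\alpha_k^t)_c$. Blame the pass on one such account. The item uses $c$ and $k<r_t$, so $c$ is already mature. For an account $c$ at cut $k$, let $x_c$ be the number of passes blamed on $c$. Let $u_c$ be the number of items that use $c$ and are passed at cut $k-1$, with $u_c=0$ if $k=1$.

Suppose that $x_c\ge1$, and let $t$ be the last pass blamed on $c$. Then $\widetilde Q_c(t)=\widetilde Q_c(t-1)-(\alpha^t_k)_c$. Consider coordinate $c$ of the sum in \eqref{eq:real} at time $t-1$. Each of the $x_c-1$ earlier passes blamed on $c$ contributes more than $1/2$. Only the items counted by $u_c$ contribute negatively, and each contributes at least $-1$. Hence
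\[
0>Q_c(t-1)-(\alpha^t_k)_c\ge\widetilde Q_c(t)+\frac{x_c-1}2-u_c .
\]
Together with \eqref{eq:short}, this gives $x_c\le2u_c+S_c$. The same inequality is trivial if $x_c=0$.

Now $R_k=\sum_cw_cx_c$, where the sum is over the accounts at cut $k$. An item passed at cut $k-1$ uses at most $n^2$ of these accounts, each of weight $\scl{\theta_k}\le\scl{\theta_{k-1}}$. With $R_0=0$, we obtain
\[
R_k\le2n^2R_{k-1}+\sum_{c\text{ at cut }k}w_cS_c .
\]
Unrolling this recursion gives $R\le(2n^2)^n\sum_cw_cS_c$. Only used accounts become mature, so \eqref{eq:rare} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The balance of a stage is supported on used accounts. By \eqref{eq:virtual} and \eqref{eq:real}, on these accounts it is at most $Y(T)+B(T)+\sum_{t\text{ passed}}\alpha^t_{J_t-1}$. Therefore
\[
\cost(Q(T))\le\sum_{c\text{ used}}w_cY_c(T)+n\sum_{t=1}^T\theta^t_{r_t}+nR .
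\]
The first term has expectation $3W/\gamma$. The last has expectation at most $nW$, by Lemma~\ref{lem:passes}.

For the middle term, an item charged to $c$ has $\theta^t_{r_t}\le w_c$, and each account is charged at most $N$ times. So the charged items contribute at most $NW$ to $\sum_t\theta^t_{r_t}$. For an uncharged item, $r_t$ equals its cap. In the first stage these items contribute nothing, because $\theta_n=0$. In a later stage, the cap of an item is the cut at which it was passed. So the uncharged items contribute at most the value of $R$ in the preceding stage, whose expectation is at most $W$.

Removing the conditioning and summing over the $n$ stages, the expected total subsidy is at most
\[
n\,\bigl(3/\gamma+nN+2n\bigr)\,W=O(n^{10}\log n)\cdot W .
\]
By Lemma~\ref{lem:weight}, this is $O(n^{13}\log n)\cdot D(I)$.
\end{proof}

\subsection{The Depth of Specific Classes}\label{sec:examples}

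Theorem~\ref{thm:main} reduces the existence of a small subsidy to a calculation. We give several examples, beginning with the three additive classes for which \cite{KMNP} obtained small subsidies. For the first two, the specialized algorithms of \cite{KMNP} have a much better dependence on $n$.

\paragraph{Restricted Additive Valuations.} All nonzero values of an item are equal. So $h_I(d)=0$ for $d>0$, and $D(I)\le1$.

\paragraph{Rank-One Valuations.} Here $v_i^t=w_iq_t$ with $w_i,q_t\in[0,1]$. Suppose that $w_i>w_j$ and $\scl{v_i^t-v_j^t}=d>0$. Then $d\le2(w_i-w_j)$ and $v_j^t\le d/(w_i-w_j)$. Each pair of agents therefore contributes at most $4$ to the positive scales, and $D(I)\le1+4\binom n2\le2n^2$.

\paragraph{Personalized $k$-Valued Valuations.} Each agent uses at most $k$ values, so at most $nk$ numbers occur in total. Consider the gaps $x$ between consecutive numbers. A difference of scale $d>0$ is a sum of gaps of size at most $d$, so $1<2\sum_{x\le d}x/d$. Summing over the scales that occur, each gap contributes at most $4$ to the right side. Thus at most $4(nk-1)$ positive scales occur, and $D(I)\le4nk$. The expected subsidy is $n^{O(1)}k$. Conversely, the hard instance in Theorem~\ref{thm:bits}(a) with $U=2^k$ is $k$-valued and costs $\Omega(nk)$.

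\paragraph{Separated Values.} Suppose that any two unequal values of an item differ by at least $\tau$ times the smaller one, where $0<\tau\le1$. Then $h_I(d)\le\min(1,d/\tau)$ for $d>0$, and so $D(I)\le\log_2(1/\tau)+4$. This class contains a continuum of items. With $\tau=2^{-b}$, it covers floating-point values with $b$-bit significands and unbounded exponents. These include the multiples of $2^{-b}$, so a subsidy of $\Omega(nb)$ is necessary for them.

\paragraph{A Threshold.} Let $n=2$ and $a>0$, and allow the items $(x+2^{-x^{-a}},\,x)$ for $0<x\le\frac12$. The scale $2^{-j}$ occurs exactly when $j\le x^{-a}<j+1$. For large $j$, the largest possible value of $h_I(2^{-j})$ is therefore $j^{-1/a}$. This class admits a small subsidy if and only if $a<1$.

\section{Additivity and Randomization Are Necessary}

\subsection{SPLC Valuations}\label{sec:splc}

In an SPLC instance, the items are grouped into types of identical copies. Each agent has nonincreasing marginal values for the copies of a type, and values add across types. Bounded precision does not help in this setting.

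\begin{theorem}\label{thm:splc}
Consider SPLC instances with two agents, at most two copies of each type, and marginal values in $\{0,\frac12,1\}$. For every $m$, there is such an instance with $m$ items on which every randomized online algorithm that is valid on this family pays at least $m/2$ with probability one.
\end{theorem}
\begin{proof}
For every type, let agent $1$ have marginal values $(1,0)$ and let agent $2$ have marginal values $(\frac12,\frac12)$. Put $\Delta=v_1-v_2$. A type contributes $\frac12$ to $\Delta(S)$ if $S$ contains exactly one copy of it, and $0$ otherwise. Adding the two envy constraints shows that an envy-freeable allocation has $\Delta(X_1)\ge\Delta(X_2)$.

Present $m$ items of distinct types. Suppose that some allocation $(X_1,X_2)$ with $X_2\ne\emptyset$ has positive probability. Consider the fixed longer instance that continues with a second copy of every type in $X_1$. With positive probability, the algorithm allocates its first $m$ items as $(X_1,X_2)$. Let $(X'_1,X'_2)$ be the final allocation in that event. A repeated type contributes $0$ to $\Delta(X_1')-\Delta(X_2')$, whoever receives its second copy. Each type in $X_2$ contributes $-\frac12$. So the final allocation is not envy-freeable, which contradicts validity.

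Hence agent $1$ receives all $m$ items with probability one, and agent $2$ must be paid at least $m/2$.
\end{proof}

\subsection{Deterministic Algorithms}

Benad\`e et al.~\cite{Benade} proved that for every $n\ge2$ and $r<1$, an adaptive adversary can force envy $\Omega((m/n)^{r/2})$ on any online algorithm, using $m$ additive items with values in $[0,1]$. This has the following consequence.

\begin{proposition}\label{prop:det}
Fix $n\ge2$. When the values are multiples of $1/U$, every valid deterministic algorithm has worst-case total subsidy $\Omega(U^{1/4})$ as $U\to\infty$. Moreover, there is a class of bounded depth on which every valid deterministic algorithm has unbounded subsidy.
\end{proposition}
\begin{proof}
Extend the algorithm to real values by rounding them down to multiples of $1/U$, and apply the cited bound with $m=U$ and $r=\frac12$. Since the algorithm is deterministic, the adversary produces a fixed instance. Rounding changes each envy by at most $1$, and the total subsidy is at least the largest envy. This proves the first claim.

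For the second, take the union over $j\ge1$ of the instances for $U=2^{8j}$, with all values multiplied by $2^{-j}$. An instance on the grid $1/U$ has at most $\log_2U+2$ scales. So the scaled instances have depth at most $2^{-j}(8j+2)\le5$, while they force a subsidy of $\Omega(2^j)$.
\end{proof}

\section{Discussion}

\paragraph{Comparison With Envy Minimization.} As observed in \cite{KMNP}, a bound on envy does not give a bound on the subsidy, because the allocation may fail to be envy-freeable. Theorem~\ref{thm:bits} measures the difference for fixed $n$. Each halving of the residual envy costs a bounded additional subsidy. Exact envy-freeness can therefore be expensive only when the instance contains disagreements at many scales.

\paragraph{Chores.} The upper bounds in Theorem~\ref{thm:bits} extend to values in $[-1,1]$. When $\theta_k<0$, redefine $\ell^k_i=|\theta_k|\,\ind[i\in T_k]$. Identity \eqref{eq:ledger} still holds, and all entries of $\ell^k$ lie in $[0,2]$. The proof goes through after halving $\gamma_e$ and $\delta$. We do not claim this extension for Theorem~\ref{thm:main}, whose proof uses $0\le\theta_k\le\theta_{k-1}$.

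\paragraph{Open Problems.} We have not optimized the powers of $n$, and we do not know whether a subsidy of $O(nb)+n^{O(1)}$ suffices for $b$-bit values. Proposition~\ref{prop:det} shows that the boundary for deterministic algorithms lies elsewhere, and our results do not locate it. Beyond additive valuations, our results also leave open the other characterization requested in \cite{KMNP}, of the classes on which envy-freeability can be maintained at all.

\end{document}
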